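\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Optimal reinsurance under a fixed cost\\ and monotone absolute risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An insurer with a diffusion surplus may sign a reinsurance contract at a stopping time by paying a fixed cost $K$. She then controls her retention, with the aim of maximizing the expected utility of terminal wealth. For exponential utility and proportional reinsurance, Brachetta and Ceci proved that she signs at once or never, according as $K$ is below or above an explicit constant. We extend this theorem to wealth-dependent risk aversion and to reinsurance prices that are convex in the retained volatility. If absolute risk aversion is bounded, there are two explicit constants: below the first she signs at once, and above the second she never signs. If it is also monotone, both constants are sharp. Between them she signs when her wealth first crosses a time-dependent threshold, and no deterministic time is optimal unless immediate signing is. A threshold rule remains optimal for every utility with decreasing absolute risk aversion, including power and logarithmic utility. Conversely, among $C^2$ utilities with bounded risk aversion, the signing region is a lower half-line for all model parameters only if risk aversion is nonincreasing, and it is always independent of wealth only if risk aversion is constant.
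\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal Reinsurance; Fixed Cost; Optimal Stopping; Absolute Risk Aversion.\\
\textbf{\textit{MSC Classification codes:}} 93E20, 91G05, 60G40, 91B16.

\section{Introduction}

A reinsurance treaty is costly to negotiate. An insurer who pays a fixed amount at signature must therefore decide when to enter the treaty, as well as how much risk to cede. By waiting she keeps the option of saving the fixed cost, but in the meantime she carries the whole risk.

Fixed costs were studied by \citet{EY}, who allow for an implementation delay, and by \citet{LZY}, who minimize the ruin probability. \citet{FFT} minimize capital injections and find that the contract is signed when the surplus is high enough. These problems are time-homogeneous. \citet{BS} treat general utility of terminal wealth, but with no fixed cost and hence no timing decision.

The closest work is \citet{BC}, whose model and two-step approach we adopt. For exponential utility with parameter $\eta$ and proportional reinsurance, they compute a constant $K^*(\eta)$ such that the insurer signs immediately if the fixed cost is below $K^*(\eta)$, and never signs otherwise. Their proof uses the fact that wealth factors out of the value functions. For general utilities it does not. The stopping problem then depends on both time and wealth, and its reward is the value of a constrained control problem with no closed form.

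We determine the structure of the solution when absolute risk aversion is monotone in wealth. Suppose first that it ranges between finite bounds $\eta_-$ and $\eta_+$. The two regimes of \citet{BC} persist for $K\le K^*(\eta_-)$ and for $K\ge K^*(\eta_+)$, and this part does not need monotonicity. Under monotonicity, a third regime fills the whole gap between the two constants (Theorem~\ref{main}). In it, an insurer with decreasing absolute risk aversion (DARA) signs when her wealth falls to a threshold, and one with increasing absolute risk aversion (IARA) signs when it rises to a threshold. Of two insurers with bounded risk aversion, one of whom is DARA, the more risk averse signs no later than the other (Proposition~\ref{compare}). This comparison carries the threshold rule to all DARA utilities, including the power and logarithmic ones (Theorem~\ref{unbounded}). Finally, for $C^2$ utilities with bounded risk aversion, each monotonicity assumption is necessary if the corresponding rule is to hold for all parameters (Theorem~\ref{converse}). The results cover both proportional and excess-of-loss treaties. We do not obtain a closed formula for the threshold.

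The proofs study the sum of money that compensates the insurer for not holding the contract. We show that it inherits the monotonicity of risk aversion, which is a dynamic counterpart of the static results of \citet{Pratt} and \citet{Mossin}. The main step represents the gain from optimal reinsurance through the flow of a scalar differential equation with a monotone vector field. The other tools have earlier sources. Inheritance of risk aversion properties by indirect utility was proved for portfolio problems by \citet{Borell}, \citet{Xia} and \citet{BMZ}. We derive the version needed here from Sturm's principle on sign changes (see \citealp{Angenent}), using non-crossing paths in the spirit of \citet{Hobson}. Our treatment of Gaussian averaging uses the single-crossing arguments of \citet{Karlin}, \citet{LT} and \citet{Jewitt}.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:pure} analyses the problem faced after signature, and Section~\ref{sec:red} reduces the full problem to optimal stopping. The stopping problem is studied in Section~\ref{sec:stop}. The main results are in Section~\ref{sec:sol}, and Section~\ref{sec:ex} gives an example.

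\section{Problem formulation}\label{sec:form}

\subsection{Model formulation}

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions, with an $\mathbb F$-Brownian motion $W$. Let $R\ge0$ be the interest rate, $p\in\R$ the insurer's net profit rate and $\sigma_0>0$ the volatility of her surplus. If she retains the fraction $u_s\in[0,1]$ of this volatility, her wealth satisfies
\[
dX_s=\bigl(RX_s+p-c(u_s)\bigr)\,ds+\sigma_0u_s\,dW_s .
\]
The reinsurer's net profit rate $c:[0,1]\to[0,\infty)$ is assumed continuous and convex, with $c(1)=0$.

\begin{Remark}
The model of \citet{BC} is $c(u)=q(1-u)$ with $q>0$. Excess-of-loss reinsurance is also included. With claim size $\xi$, intensity $\lambda$, loading $\theta$ and priority $M$, we have $u^2=\E[(\xi\wedge M)^2]/\E[\xi^2]$ and $c=\theta\lambda\E[(\xi-M)^+]$. Then $dc/du=-\theta\lambda\E[\xi^2]\,u/M$. Since $u/M$ is nonincreasing in $M$, the function $c$ is convex.
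\end{Remark}

\begin{Definition}[Admissible strategies]
A control is a predictable process with values in $[0,1]$. A strategy starting at $t$ is a pair $(\tau,u)$, where $\tau$ is a stopping time with values in $[t,T]$ and $u$ is a control equal to $1$ on $[t,\tau]$. On $\{\tau<T\}$ the fixed cost $K>0$ is paid at time $\tau$. On $\{\tau=T\}$ no contract is signed and nothing is paid.
\end{Definition}

It is convenient to measure money at time $T$. Put
\[
a(s)=e^{R(T-s)},\qquad k(s)=Ka(s),\qquad
Z^u_{t,s}=\int_t^s a(v)\bigl(\sigma_0u_v\,dW_v-c(u_v)\,dv\bigr),
\]
and replace the wealth $x$ at time $t$ by
\begin{equation}\label{coord}
y=a(t)x+p\int_t^Ta(v)\,dv .
\end{equation}
The terminal wealth under $(\tau,u)$ is then $y+Z^u_{t,T}-k(\tau)I_{\{\tau<T\}}$. Before signature the state is the Gaussian process $Y_s=y+Z^1_{t,s}$. The coefficients are bounded, so for all $C,m>0$
\begin{equation}\label{moments}
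\sup_{u,t}\E\Bigl[\exp\Bigl(C\sup_{t\le s\le T}|Z^u_{t,s}|\Bigr)\Bigr]<\infty,\qquad
\sup_u\E|Z^u_{t,s}|^m=O\bigl((s-t)^{m/2}\bigr).
\end{equation}

\subsection{The utility maximization problem}

For a utility function $U$, the value function is
\begin{equation}\label{V}
V(t,y)=\sup_{(\tau,u)}J(\tau,u),\qquad
J(\tau,u)=\E\bigl[U\bigl(y+Z^u_{t,T}-k(\tau)I_{\{\tau<T\}}\bigr)\bigr].
\end{equation}
Let $\cE$ be the class of continuous, strictly increasing $f:\R\to\R$ with $|f(y)|\le Ce^{C|y|}$ for some $C$. We write $f_1\succeq f_2$, and call $f_1$ more risk averse than $f_2$, if $f_1\circ f_2^{-1}$ is concave.

\begin{Definition}
A function $U\in C^1(\R)$ is \emph{regular} if $U'>0$ and $-\log U'$ is nondecreasing and Lipschitz. Its absolute risk aversion is
\[
r_U(y)=\limsup_{n\to\infty}\,n\bigl(\log U'(y)-\log U'(y+1/n)\bigr),
\]
which equals $-U''/U'$ almost everywhere. We set $\eta_-=\inf r_U$ and $\eta_+=\sup r_U$. We call $U$ DARA if $r_U$ is nonincreasing and IARA if $r_U$ is nondecreasing.
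\end{Definition}

Thus ``regular'' means concave with bounded absolute risk aversion. Regular functions belong to $\cE$. For two such functions, $f_1\succeq f_2$ holds if and only if $f_1'/f_2'$ is nonincreasing, that is, $r_{f_1}\ge r_{f_2}$. The utility with constant risk aversion $\eta\ge0$ is denoted by $e_\eta(y)=\int_0^ye^{-\eta z}dz$.

The critical costs are defined by
\begin{gather}
\gamma(z)=\max_{u\in[0,1]}\Bigl\{\tfrac12\sigma_0^2(1-u^2)z-c(u)\Bigr\},\qquad
\Gamma(s,\eta)=a(s)\gamma\bigl(\eta a(s)\bigr),\notag\\
K^*(t,\eta)=\frac1{a(t)}\int_t^T\Gamma(s,\eta)\,ds
=\int_t^Te^{-R(s-t)}\gamma\bigl(\eta e^{R(T-s)}\bigr)\,ds .\label{Kstar}
\end{gather}
The function $\gamma$ is continuous, convex and nondecreasing on $[0,\infty)$, with $\gamma(0)=0$. Hence $RK^*(t,\eta)\le(1-e^{-R(T-t)})\gamma(\eta a(t))$, and
\begin{equation}\label{Kdec}
\partial_tK^*(t,\eta)=RK^*(t,\eta)-\gamma\bigl(\eta a(t)\bigr)\le0,
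\quad\text{strictly if }K^*(t,\eta)>0 .
\end{equation}
For proportional reinsurance,
\begin{equation}\label{gammaprop}
\gamma(z)=\frac{\bigl((\sigma_0^2z-q)^+\bigr)^2}{2\sigma_0^2z},\qquad z>0 .
\end{equation}

\section{The pure reinsurance problem}\label{sec:pure}

For $f\in\cE$ and $t\le s$ define
\[
S_{t,s}f(y)=\sup_u\E f(y+Z^u_{t,s}),\qquad P_{t,s}f(y)=\E f(y+Z^1_{t,s}).
\]
The operator $P_{t,s}$ is a centred Gaussian convolution. For $U\in\cE$, the values of holding the contract, of signing now and of never signing are, respectively,
\[
w(t,y)=S_{t,T}U(y),\qquad G(t,y)=w\bigl(t,y-k(t)\bigr),\qquad g(t,y)=P_{t,T}U(y).
\]

We record two consequences of \eqref{moments}. First, the variables $Z^u_{t,s}$ form a tight family, so a given increase in initial wealth raises expected utility by an amount bounded away from zero over all strategies. Hence $S_{t,s}f$, $P_{t,s}f$ and $V(t,\cdot)$ belong to $\cE$. Second, if $U_n\to U$ locally uniformly with a common exponential bound, then the corresponding functions $w,G,g,V$ converge locally uniformly on $[0,T]\times\R$. We refer to this as \emph{stability}.

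We use the following standard facts of dynamic programming \citep[Chapter 3]{Krylov}. They pass from bounded terminal functions to $U\in\cE$ by truncation and \eqref{moments}.
\begin{itemize}
\item The function $w$ is continuous, and $w(t,\cdot)=S_{t,s}w(s,\cdot)$.
\item For every control $u$, the process $w(s,y+Z^u_{t,s})$, $s\in[t,T]$, is a supermartingale.
\item The value $w(t,y)$ is unchanged if controls must be adapted to the increments of $W$ after $t$.
\end{itemize}
We also use the It\^o--Krylov formula \citep[Section 2.10]{Krylov}. It states that It\^o's formula holds for continuous functions with locally bounded generalized derivatives $\partial_s,\partial_y,\partial_{yy}$, along It\^o processes with bounded coefficients and volatility bounded away from zero.

\begin{Lemma}\label{sturm}
If $f_1,f_2\in\cE$ and $f_1\succeq f_2$, then $S_{t,T}f_1\succeq S_{t,T}f_2$.

Consequently, if $U$ is regular, then so is $w(t,\cdot)$, and its risk aversion $r(t,\cdot)$ takes values in $[\eta_-,\eta_+]$. If $U$ is in addition DARA (IARA), then so is $w(t,\cdot)$.
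\end{Lemma}

\begin{proof}
Let $h_1,h_2\in\cE$, $v_i(s,\cdot)=S_{s,T}h_i$ and $\Delta=v_1-v_2$. We claim that if $\Delta(t,y)>0$, then there is a continuous path $\zeta$ on $[t,T]$ with $\zeta(t)=y$ and $\Delta(s,\zeta(s))>0$ for all $s$. Choose $u$ with $\E h_1(y+Z^u_{t,T})>v_2(t,y)$, and let $\rho$ be the first time at which $\Delta(s,y+Z^u_{t,s})\le0$. If $\rho\le T$ almost surely, the supermartingale property gives
\[
\E h_1(y+Z^u_{t,T})\le\E v_1(\rho,y+Z^u_{t,\rho})\le\E v_2(\rho,y+Z^u_{t,\rho})\le v_2(t,y),
\]
a contradiction. So some sample path has the required property. By symmetry, the claim also holds with the opposite sign.

Suppose that $S_{t,T}f_1\circ(S_{t,T}f_2)^{-1}$ is not concave. Lowering one of its chords slightly, we find $A\in\R$, $B>0$ and $y_1<y_2<y_3$ such that, for $h_1=f_1$ and $h_2=A+Bf_2$, the numbers $\Delta(t,y_i)$ have signs $+,-,+$. Take the three paths given by the claim. The middle one cannot meet the other two, so their order is preserved up to time $T$. Thus $f_1-A-Bf_2$ has signs $+,-,+$ at three increasing points. This contradicts $f_1\succeq f_2$.

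Now let $U$ be regular, so that $e_{\eta_+}\succeq U\succeq e_{\eta_-}$. Since $e_\eta(y+z)=e_\eta(y)+(1-\eta e_\eta(y))e_\eta(z)$, the function $S_{t,T}e_\eta$ is an increasing affine transform of $e_\eta$. Therefore $e_{\eta_+}\succeq w(t,\cdot)\succeq e_{\eta_-}$. So $w(t,\cdot)$ is both a convex transform of $e_{\eta_+}$ and a concave transform of $e_{\eta_-}$, and its one-sided derivatives exist and agree. Moreover $w_ye^{\eta_+y}$ is nondecreasing and $w_ye^{\eta_-y}$ is nonincreasing, which gives regularity and the bounds. Finally, DARA means that $U\succeq U(\cdot+d)$ for all $d>0$, IARA means the reverse relation, and $S_{t,T}$ commutes with translations.
\end{proof}

For regular $U$, the function $w$ is continuous, and it is concave and differentiable in $y$. Hence $w_y$ is jointly continuous and $r$ is Borel. Let $\cL=\partial_s+\frac12\sigma_0^2a(s)^2\partial_{yy}$.

\begin{Lemma}\label{hjb}
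Let $U$ be regular. There is a constant $C$ such that, for $t<s$,
\begin{equation}\label{lip}
|w(t,y)-w(s,y)|+|w(t,y)-P_{t,s}w(s,\cdot)(y)|\le Ce^{C|y|}(s-t).
\end{equation}
For every $s\in(0,T]$ and almost every $y$,
\begin{equation}\label{gain}
\lim_{t\uparrow s}\frac{w(t,y)-P_{t,s}w(s,\cdot)(y)}{s-t}=w_y(s,y)\,\Gamma\bigl(s,r(s,y)\bigr).
\end{equation}
The generalized derivatives $w_s,w_y,w_{yy}$ are locally bounded, and $\cL w=-w_y\Gamma(s,r)$ almost everywhere.
\end{Lemma}

\begin{proof}
Put $f=w(s,\cdot)$ and $Z=Z^u_{t,s}$. We have $0<f'(y)\le f(y)-f(y-1)$ and $|f''|\le\eta_+f'$. Hence, uniformly in $s$,
\[
|f(y+z)-f(y)-f'(y)z|\le Ce^{C|y|+C|z|}z^2 .
\]
Since $\E Z=O(s-t)$, \eqref{moments} gives $|\E f(y+Z)-f(y)|\le Ce^{C|y|}(s-t)$ uniformly in $u$. This proves \eqref{lip}, because $w(t,\cdot)=S_{t,s}f$.

If $f'$ is differentiable at $y$, the remainder above equals $\frac12f''(y)z^2+z^2\epsilon(z)$, where $\epsilon$ has exponential growth and tends to $0$ at $0$. By Cauchy--Schwarz and \eqref{moments}, $\E[Z^2|\epsilon(Z)|]=o(s-t)$ uniformly in $u$. Computing the first two moments of $Z$, we obtain, uniformly in $u$,
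\[
\E f(y+Z)-f(y)=-f'(y)\,\E\int_t^s\Bigl(a(s)c(u_v)+\tfrac12\sigma_0^2a(s)^2u_v^2\,r(s,y)\Bigr)dv+o(s-t).
\]
Take the supremum over $u$. The result identifies the left time derivative of $w$, which gives the equation. Subtracting the same expansion for $u\equiv1$ gives \eqref{gain}.
\end{proof}

\begin{Remark}\label{feedback}
For regular $U$ and $c(u)=q(1-u)$, the maximizer in this expansion is
\[
\hat u(s,y)=1\wedge\frac{q}{\sigma_0^2a(s)r(s,y)} .
\]
It is Borel and bounded away from zero, so the closed-loop equation has a weak solution \citep[Section 2.6]{Krylov}. By the It\^o--Krylov formula, $w$ is a martingale along that solution. Thus $\hat u$ is an optimal feedback in the weak formulation.
\end{Remark}

We now express the gain from reinsurance over a whole time interval in money.

\begin{Proposition}\label{flow}
Let $U$ be regular and $t<t'\le T$. For every $z$ there is a unique number $\pi(z)$ such that
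\begin{equation}\label{pi}
w(t,z)=P_{t,t'}w(t',\cdot)\bigl(z+\pi(z)\bigr).
\end{equation}
The map $z\mapsto z+\pi(z)$ is increasing, and the following hold.
\begin{enumerate}
\item $\int_t^{t'}\Gamma(s,\eta_-)\,ds\le\pi\le\int_t^{t'}\Gamma(s,\eta_+)\,ds$.
\item If $U$ is DARA (IARA), then $\pi$ is nonincreasing (nondecreasing).
\item If $U_1\succeq U_2$ are regular and one of them is DARA, then $\pi_1\ge\pi_2$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Set $F(s,y)=P_{t,s}w(s,\cdot)(y)$ for $s\in[t,t']$. The derivative $F_y=P_{t,s}w_y(s,\cdot)$ is positive and continuous. For $t\le s'<s$,
\[
F(s',\cdot)-F(s,\cdot)=P_{t,s'}\bigl[w(s',\cdot)-P_{s',s}w(s,\cdot)\bigr].
\]
By \eqref{lip}, $F$ is locally Lipschitz. By \eqref{gain} and dominated convergence, its left derivative in $s$ exists at every $(s,y)$ with $s>t$ and equals $-\beta F_y$, where
\[
\beta(s,y)=\int_\R\Gamma\bigl(s,r(s,x)\bigr)\,\mu_{s,y}(dx).
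\]
Here $\mu_{s,y}$ is the probability measure with density proportional to
\[
w_y(s,x)\exp\Bigl(-\frac{(x-y)^2}{2\Sigma}\Bigr),\qquad \Sigma=\sigma_0^2\int_t^sa(v)^2dv .
\]

The function $\beta$ is bounded, measurable in $s$ and continuous in $y$. By Carath\'eodory's theorem, the equation
\[
\zeta'(s)=\beta\bigl(s,\zeta(s)\bigr),\qquad\zeta(t)=z,
\]
has a Lipschitz solution on $[t,t']$. The Lipschitz function $s\mapsto F(s,\zeta(s))$ has left derivative zero almost everywhere, so $F(s,\zeta(s))=w(t,z)$. As $F(s,\cdot)$ is strictly increasing, $\zeta(s)$ is uniquely determined and is increasing in $z$. We obtain \eqref{pi} with
\begin{equation}\label{piint}
\pi(z)=\int_t^{t'}\beta\bigl(s,\zeta(s)\bigr)\,ds ,
\end{equation}
and statement 1 follows from Lemma~\ref{sturm}.

For $y'>y$ the ratio $d\mu_{s,y'}/d\mu_{s,y}$ is increasing, so $\mu_{s,y}$ is stochastically increasing in $y$. If $r_U$ is monotone, then $r(s,\cdot)$, and hence $\beta(s,\cdot)$, is monotone in the same direction. Statement 2 follows from \eqref{piint}.

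For statement 3, Lemma~\ref{sturm} shows that $r_1\ge r_2$ and that $\partial_yw_1/\partial_yw_2$ is nonincreasing in $y$. So $\mu^1_{s,y}$ is stochastically smaller than $\mu^2_{s,y}$. Let $U_i$ be the DARA utility. Then
\[
\beta_1(s,y)\ge\int\Gamma(s,r_i)\,d\mu^1_{s,y}\ge\int\Gamma(s,r_i)\,d\mu^2_{s,y}\ge\beta_2(s,y).
\]
Since $\beta_i(s,\cdot)$ is nonincreasing, $\zeta_1'\ge\zeta_2'$ almost everywhere on $\{\zeta_1<\zeta_2\}$. The two solutions start at the same point, so this set is empty.
\end{proof}

\section{Reduction to an optimal stopping problem}\label{sec:red}

Define the signing region and its time sections by
\[
D=\{(s,y)\in[0,T)\times\R:V(s,y)=G(s,y)\},\qquad D_s=\{y:(s,y)\in D\},
\]
and put
\begin{equation}\label{tau}
\tau^*=\inf\{s\in[t,T):Y_s\in D_s\}\wedge T .
\end{equation}
The next result extends the reduction of \citet{BC}.

\begin{Theorem}\label{red}
Let $U\in\cE$ be concave. For every stopping time $\tau$ with values in $[t,T]$,
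\begin{equation}\label{reward}
\max_uJ(\tau,u)=\E\bigl[G(\tau,Y_\tau)I_{\{\tau<T\}}+U(Y_T)I_{\{\tau=T\}}\bigr].
\end{equation}
The function $V$ is continuous, $V(s,Y_s)$ is a supermartingale, and $V(s\wedge\tau^*,Y_{s\wedge\tau^*})$ is a martingale. Problem \eqref{V} has an optimal strategy with signing time $\tau^*$.
\end{Theorem}

\begin{proof}
For constant $\xi$, optional sampling gives $\E[U(\xi+Z^u_{t,T})\mid\mathcal F_\tau]\le w(\tau,\xi+Z^u_{t,\tau})$. Approximation by simple variables extends this to bounded $\mathcal F_\tau$-measurable $\xi$. Taking $\xi=y-k(\tau)$ shows that $J(\tau,u)$ is at most the right side of \eqref{reward}.

For the converse, let $\tau$ first take finitely many values. For each value $s<T$, partition $\R$ into countably many intervals, on each of which a single control adapted to the increments of $W$ after $s$ is $\epsilon$-optimal for $w(s,\cdot)$. This is possible because $\E U(\cdot+Z^u_{s,T})$ is continuous uniformly in $u$. Pasting these controls attains the right side within $\epsilon$. For general $\tau$, round up to the dyadic grids of $[t,T]$ to get $\tau_n\downarrow\tau$. On $\{\tau<T\}$ we have $\tau_n<T$ eventually, so both the rewards and the fixed costs converge. A control admissible with $\tau_n$ is admissible with $\tau$, and \eqref{moments} justifies the passage to the limit.

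The controls equal to $1$ on $[t,\tau]$ form a closed, bounded, convex subset of $L^2(ds\otimes d\mathbb P)$. On this set $J(\tau,\cdot)$ is continuous by \eqref{moments}. It is concave because $c$ is convex and $U$ is increasing and concave. Hence it is weakly upper semicontinuous, and the maximum is attained.

The function $\hat G=G\vee g$ is continuous, and $\hat G(T,\cdot)=U$. The stopping problem with reward $\hat G$ also has value $V$, since $g$ can be obtained by waiting until $T$. The classical theory for continuous rewards (\citealp[Chapter 3]{Krylov}; \citealp[Section 2]{PS}) shows that $V$ is continuous and that $V(s,Y_s)$ is a supermartingale. It also shows that this process is a martingale up to the first time $\hat\tau$ at which $V=\hat G$. Clearly $\hat\tau\le\tau^*$. On $\{\hat\tau<\tau^*\}$, the nonnegative supermartingale $(V-g)(s,Y_s)$ vanishes at $\hat\tau$, and hence also afterwards. Since $g(s,Y_s)$ is a martingale, the martingale property of $V$ extends up to $\tau^*$. At $\tau^*$ the value equals the reward in \eqref{reward}, so $\tau^*$ is optimal.
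\end{proof}

\section{The optimal stopping problem}\label{sec:stop}

For $t<T$ we have $w(t,y-k(t))\le V(t,y)\le w(t,y)$. So there is a unique $\kappa(t,z)\in[0,k(t)]$ with
\[
V\bigl(t,z+\kappa(t,z)\bigr)=w(t,z).
\]
This is the compensation that an insurer with wealth $z$ would require for giving up her contract. It determines the signing region:
\begin{equation}\label{Dkappa}
D_t=\{y:\kappa(t,y-k(t))=k(t)\}.
\end{equation}

We first examine how such a compensation behaves under Gaussian averaging. Part 2 of the next lemma is a form of the preservation of the dispersive order \citep{LT}. Part 3 uses the single-crossing argument of \citet{Jewitt}.

\begin{Lemma}\label{avg}
Let $P$ be a nondegenerate centred Gaussian convolution. Let $f,h\in\cE$ satisfy $h(z+\kappa(z))=f(z)$ for a bounded function $\kappa$. Then $Ph(z+\nu(z))=Pf(z)$ for a unique function $\nu$. The map $z\mapsto z+\nu(z)$ is increasing, and the following hold.
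\begin{enumerate}
\item $\inf\kappa\le\nu\le\sup\kappa$.
\item If $\kappa$ is nonincreasing (nondecreasing), then so is $\nu$.
\item Let $(f_i,h_i,\kappa_i)$, $i=1,2$, be two such triples with $f_1\succeq f_2$ and $\kappa_1\ge\kappa_2$. If one of $\kappa_1,\kappa_2$ is nonincreasing, then $\nu_1\ge\nu_2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Apply $P$ to $h(\cdot+\inf\kappa)\le f\le h(\cdot+\sup\kappa)$. Since $Ph,Pf\in\cE$, this proves everything up to and including statement 1.

Let $\kappa$ be nonincreasing, fix $z<z'$ and put $m=\nu(z)$. The function $\varphi(x)=h(x+m)-f(x)$ has the sign of $m-\kappa(x)$. So for some $x_0\in[-\infty,\infty]$ it is nonpositive to the left of $x_0$ and nonnegative to the right. Also $P\varphi(z)=0$. If $x_0$ is infinite, then $\varphi\equiv0$. Otherwise let $\Lambda$ be the ratio of the Gaussian densities centred at $z'$ and at $z$. It is increasing, so
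\[
P\varphi(z')=P\bigl[\varphi\cdot(\Lambda-\Lambda(x_0))\bigr](z)\ge0 .
\]
In both cases $\nu(z')\le m$. The nondecreasing case is symmetric.

For statement 3, let $\kappa$ denote whichever of $\kappa_1,\kappa_2$ is nonincreasing. Let $\psi$ be the inverse of the increasing homeomorphism $x\mapsto x+\kappa(x)$. From $\kappa_2\le\kappa\le\kappa_1$ we get $h_1\le f_1\circ\psi$ and $h_2\ge f_2\circ\psi$. Fix $z$, put $m=\nu_2(z)$, and set $\varphi_i(x)=f_i(\psi(x+m))-f_i(x)$. Then $P\varphi_2(z)\le0$. It suffices to show that $P\varphi_1(z)\le0$, because this gives $Ph_1(z+m)\le Pf_1(z)$.

The difference $\psi(x+m)-x$ has the sign of $m-\kappa(x)$. So it is nonpositive to the left of some $x_0\in[-\infty,\infty]$ and nonnegative to the right. If $x_0=\infty$, then $\varphi_1\le0$. If $x_0=-\infty$, then $P\varphi_2(z)\le0$ forces $\psi(x+m)\equiv x$, and $\varphi_1\equiv0$. Otherwise let $B>0$ be a supergradient of the concave function $f_1\circ f_2^{-1}$ at $f_2(x_0)$. Its chords have slope at least $B$ to the left of this point and at most $B$ to the right. Hence $\varphi_1\le B\varphi_2$, and $P\varphi_1(z)\le0$.
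\end{proof}

\begin{Theorem}\label{kappa}
Let $U$ be regular and $t<T$.
\begin{enumerate}
\item $K\wedge K^*(t,\eta_-)\le\kappa(t,z)/a(t)\le K\wedge K^*(t,\eta_+)$ for all $z$.
\item If $U$ is DARA (IARA), then $\kappa(t,\cdot)$ is nonincreasing (nondecreasing).
\item If $U_1\succeq U_2$ are regular and one of them is DARA, then $\kappa_1\ge\kappa_2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Restrict the signing time to a grid $t=t_0<\dots<t_N=T$. The values of the restricted problem belong to $\cE$ and satisfy
\[
V^{(N)}=U,\qquad V^{(j)}=\max\bigl\{G(t_j,\cdot),\,P_{t_j,t_{j+1}}V^{(j+1)}\bigr\}.
\]
We construct bounded functions $\kappa^{(j)}$ with $V^{(j)}(z+\kappa^{(j)}(z))=w(t_j,z)$, starting from $\kappa^{(N)}=0$. Let $\pi^{(j)}$ be given by Proposition~\ref{flow} on $[t_j,t_{j+1}]$. Let $\nu^{(j)}$ be given by Lemma~\ref{avg} with $P=P_{t_j,t_{j+1}}$, $f=w(t_{j+1},\cdot)$ and $h=V^{(j+1)}$. With $z'=z+\pi^{(j)}(z)$ we have
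\[
w(t_j,z)=Pf(z')=PV^{(j+1)}\bigl(z'+\nu^{(j)}(z')\bigr),\qquad w(t_j,z)=G\bigl(t_j,z+k(t_j)\bigr).
\]
The maximum of two increasing functions reaches a level as soon as one of them does. Therefore
\begin{equation}\label{rec}
\kappa^{(j)}(z)=\min\Bigl\{k(t_j),\ \pi^{(j)}(z)+\nu^{(j)}\bigl(z+\pi^{(j)}(z)\bigr)\Bigr\}.
\end{equation}
Both $\mathrm{id}+\pi^{(j)}$ and $\mathrm{id}+\nu^{(j)}$ are increasing. So statements 2 and 3 hold for $\kappa^{(j)}$ by backward induction, using the corresponding parts of Proposition~\ref{flow} and Lemma~\ref{avg}, together with Lemma~\ref{sturm}.

For statement 1, put $\ell_\eta(s)=a(s)(K\wedge K^*(s,\eta))$. We claim that
\[
\ell_\eta(t_j)=\min\Bigl\{k(t_j),\ \ell_\eta(t_{j+1})+\int_{t_j}^{t_{j+1}}\Gamma(s,\eta)\,ds\Bigr\}.
\]
If $K^*(t_{j+1},\eta)\le K$, this follows from \eqref{Kstar}. Otherwise, \eqref{Kdec} gives $K^*(s,\eta)>K$ and $\Gamma(s,\eta)\ge RKa(s)=-k'(s)$ for $s\le t_{j+1}$, so both sides equal $k(t_j)$. Induction in \eqref{rec} now gives $\ell_{\eta_-}(t_j)\le\kappa^{(j)}\le\ell_{\eta_+}(t_j)$.

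Along dyadic grids, $V^{(0)}\to V(t,\cdot)$ pointwise, by the rounding argument in the proof of Theorem~\ref{red}. Since $V(t,\cdot)$ is strictly increasing, $\kappa^{(0)}\to\kappa(t,\cdot)$ pointwise. All three statements pass to the limit.
\end{proof}

To locate the signing region we need its behaviour at extreme wealth. The last step of the next proof is the usual nondegeneracy argument for obstacle problems (see \citealp{Caffarelli}).

\begin{Lemma}\label{tail}
Let $U$ be regular with monotone $r_U$, and let $t<T$. Let $m$ tend to one of $\pm\infty$, and let $\eta$ be the corresponding limit of $r_U(m)$.
\begin{enumerate}
\item If $K>K^*(t,\eta)$, then $(g(t,m)-G(t,m))/U'(m)$ has a positive limit. In particular, $m\notin D_t$ eventually.
\item If $K<K^*(t,\eta)$, then eventually $G(t,m)>g(t,m)$ and $m\in D_t$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The utilities $U^m(y)=(U(m+y)-U(m))/U'(m)$ converge to $e_\eta$ locally uniformly, with a common exponential bound. Their value functions $w^m,G^m,g^m,V^m$ are obtained from $w,G,g,V$ by the same translation and normalization. By stability, they converge locally uniformly to the value functions $w^\eta,G^\eta,g^\eta,V^\eta$ of $e_\eta$. Proposition~\ref{flow} with $t'=T$ gives
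\[
G^\eta(t,0)=g^\eta\bigl(t,\,a(t)(K^*(t,\eta)-K)\bigr).
\]
This proves statement 1 and the inequality in statement 2.

Suppose that $K<K^*(t,\eta)$. Choose $t'\in(t,T)$ with $K<K^*(t',\eta)$, and let $Q=[t,t']\times[-1,1]$. By Theorem~\ref{kappa}, $V^\eta=G^\eta$ on $Q$. Hence $V^m-G^m\to0$ uniformly on $Q$.

By concavity, $w^m_y\to w^\eta_y>0$ locally uniformly. Since $r^m(s,\cdot)$ is monotone, $r^m(s,y)$ lies between
\[
\log\frac{w^m_y(s,y-1)}{w^m_y(s,y)}\qquad\text{and}\qquad\log\frac{w^m_y(s,y)}{w^m_y(s,y+1)} .
\]
So $r^m\to\eta$ locally uniformly. By Lemma~\ref{hjb}, almost everywhere,
\[
\cL G^m(s,y)=a(s)\,w^m_y\bigl(s,y-k(s)\bigr)\Bigl[RK-\gamma\bigl(a(s)\,r^m(s,y-k(s))\bigr)\Bigr].
\]
By \eqref{Kdec}, $\gamma(\eta a(s))>RK$ on $[t,t']$. Thus for some $\delta>0$ we eventually have $\cL G^m\le-\delta$ almost everywhere on $Q$.

Let $\chi(s,y)=\epsilon(s-t+y^2)$, with $\epsilon>0$ so small that $\cL\chi\le\delta$. Take $m$ so far out that also $V^m-G^m\le\epsilon\min\{1,t'-t\}$ on $Q$. Start $Y$ from $(t,0)$. Let $\rho$ be the minimum of $t'$, the exit time of $Y$ from $(-1,1)$, and the time \eqref{tau} for $U^m$. In each of these three cases $V^m\le G^m+\chi$ at $(\rho,Y_\rho)$. Theorem~\ref{red} and the It\^o--Krylov formula yield
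\[
V^m(t,0)=\E V^m(\rho,Y_\rho)\le\E(G^m+\chi)(\rho,Y_\rho)\le G^m(t,0).
\]
This says that $m\in D_t$.
\end{proof}

\section{Solution to the original problem}\label{sec:sol}

Recall that $K^*$ is given by \eqref{Kstar} and that $y$ is the increasing affine function \eqref{coord} of current wealth.

\begin{Theorem}\label{main}
Let $U$ be regular and $t<T$.
\begin{enumerate}
\item If $K\le K^*(t,\eta_-)$, then $V(t,\cdot)=G(t,\cdot)$. Signing at once is optimal at every wealth level.
\item If $K\ge K^*(t,\eta_+)$, then $V(t,\cdot)=g(t,\cdot)$. Never signing is optimal at every wealth level.
\end{enumerate}
Suppose in addition that $U$ is DARA. Then there is a function $b:[0,T)\to[-\infty,\infty]$ with $D_s=\{y\in\R:y\le b(s)\}$, and an optimal strategy signs at
\[
\tau^*=\inf\{s\in[t,T):Y_s\le b(s)\}\wedge T .
\]
\begin{enumerate}\setcounter{enumi}{2}
\item If $K^*(t,\eta_-)<K<K^*(t,\eta_+)$, then $b(t)$ is finite. If moreover $y\notin D_t$, then no strategy with a deterministic $\tau\in[t,T]$ is optimal.
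\end{enumerate}
If $U$ is IARA, the same holds with $y\ge b(s)$ and $Y_s\ge b(s)$.
\end{Theorem}

\begin{proof}
In case 1, Theorem~\ref{kappa} gives $\kappa(t,\cdot)\equiv k(t)$. In case 2, \eqref{Kdec} gives $K>K^*(s,\eta_+)$ for all $s\in(t,T)$, so $D_s=\emptyset$ by Theorem~\ref{kappa}. Theorem~\ref{red} then gives $V(s,\cdot)=g(s,\cdot)$ for $s>t$, and we let $s\downarrow t$.

If $r_U$ is monotone, the form of $D_s$ follows from \eqref{Dkappa}, the monotonicity of $\kappa(s,\cdot)\le k(s)$ and the continuity of $V$ and $G$. The time $\tau^*$ is optimal by Theorem~\ref{red}. The limits of $r_U$ at the two ends of $\R$ are $\eta_-$ and $\eta_+$. In case 3, Lemma~\ref{tail} therefore shows that $D_t$ is neither empty nor all of $\R$.

It remains to exclude deterministic times when $y\notin D_t$. The time $t$ is not optimal, by the definition of $D$. For $s\in(t,T)$ we have $K>K^*(s,\eta_-)$, so $V(s,\cdot)>G(s,\cdot)$ on a nonempty open set. Since $Y_s$ has a positive density,
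\[
\E G(s,Y_s)<\E V(s,Y_s)\le V(t,y),
\]
and $s$ is not optimal. Finally, choose $s\in(t,T)$ with $K<K^*(s,\eta_+)$. By Lemma~\ref{tail}, $V(s,\cdot)>g(s,\cdot)$ on a nonempty open set. Hence $g(t,y)=\E g(s,Y_s)<V(t,y)$, and $T$ is not optimal.
\end{proof}

\begin{Remark}
For exponential utility, $\eta_-=\eta_+=\eta$ and case 3 is empty. If also $R>0$ and $c(u)=q(1-u)$ with $q\le\eta\sigma_0^2$, then \eqref{Kstar} and \eqref{gammaprop} give
\begin{equation}\label{BCK}
K^*(0,\eta)=\frac{\eta\sigma_0^2}{4R}\bigl(e^{RT}-e^{-RT}\bigr)-\frac qR\bigl(1-e^{-RT}\bigr)+\frac{q^2Te^{-RT}}{2\eta\sigma_0^2},
\end{equation}
which is the constant of \citet{BC}. Their deadline $t^*$ solves $K^*(t^*,\eta)=K$, and Remark~\ref{feedback} gives their retention level. Cases 1 and 2 also apply to non-monotone risk aversion, for instance to the SAHARA utilities considered by \citet{BS}.
\end{Remark}

The insurer still has a maximum acceptable fixed cost, provided it is expressed in terms of the wealth $z$ left after payment.

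\begin{Proposition}
Let $U$ be regular and $t<T$. For each $z$ there is $\bar K(t,z)\in[K^*(t,\eta_-),K^*(t,\eta_+)]$ such that immediate signing from $y=z+Ka(t)$ is optimal if and only if $K\le\bar K(t,z)$. If $U$ is DARA (IARA), then $\bar K(t,\cdot)$ is nonincreasing (nondecreasing), with infimum $K^*(t,\eta_-)$ and supremum $K^*(t,\eta_+)$.
\end{Proposition}

\begin{proof}
From this initial state the terminal wealth is $z+Z^u_{t,T}+K(a(t)-a(\tau)I_{\{\tau<T\}})$, and the coefficient of $K$ lies in $[0,a(t)]$. So the value is continuous and nondecreasing in $K$. Immediate signing is optimal exactly when this value does not exceed $w(t,z)$, which does not depend on $K$. This defines $\bar K\ge0$. Its bounds and monotonicity follow from Theorem~\ref{kappa}, and its limits from Lemma~\ref{tail}.
\end{proof}

\begin{Proposition}\label{compare}
Let $U_1\succeq U_2$ be regular, and let one of them be DARA. Then the signing region of $U_1$ contains that of $U_2$. From a common initial state, $\tau_1^*\le\tau_2^*$ on every path.
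\end{Proposition}

\begin{proof}
By Theorem~\ref{kappa}, $\kappa_2\le\kappa_1\le k$. Now apply \eqref{Dkappa}.
\end{proof}

This comparison allows us to remove the bound on risk aversion. By a \emph{general DARA utility} we mean a function $U\in C^1(x_0,\infty)$, where $x_0\ge-\infty$, such that $U'>0$ and $-\log U'$ is nondecreasing and concave. If $x_0$ is finite, we put $U(x_0)=U(x_0+)$ and $U=-\infty$ on $(-\infty,x_0)$. As before, $\eta_-=\inf r_U$. The criterion \eqref{V} is well defined in $[-\infty,\infty)$, because $U$ lies below an affine function.

\begin{Theorem}\label{unbounded}
Let $U$ be a general DARA utility that is not regular. There are sets $D^\infty_s\subseteq\R$, $s<T$, such that from every initial state $(t,y)$ some optimal strategy signs at
\[
\tau_\infty=\inf\{s\in[t,T):Y_s\in D_s^\infty\}\wedge T .
\]
If $K\le K^*(s,\eta_-)$, then $D^\infty_s=\R$. Otherwise $D^\infty_s$ equals $(-\infty,b(s))$ or $(-\infty,b(s)]$ for a finite number $b(s)$.
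\end{Theorem}

\begin{proof}
Fix $x_1>x_0$ and an integer $n_0\ge r_U(x_1)$. For $n\ge n_0$, let $U_n$ be the regular utility that equals $U$ on $[x_1,\infty)$ and has risk aversion $r_U\wedge n$, where $r_U$ is read as $\infty$ to the left of $x_0$. Then $U_n$ is DARA, and its risk aversion has infimum $\eta_-$ and supremum $n$. Also $U_{n+1}\succeq U_n$. From $U_n'(x)=U'(x_1)\exp\int_x^{x_1}(r_U\wedge n)$ for $x<x_1$, we see that $U_n\downarrow U$ on $\R$.

By Proposition~\ref{compare}, the signing regions $D^n$ of $U_n$ increase with $n$. Let $D^\infty$ be their union. By Theorem~\ref{red} there are optimal strategies $(\tau_n,u_n)$ for the corresponding criteria $J_n$, with $\tau_n$ the entrance time of $D^n$. Then $\tau_n\downarrow\tau_\infty$, so $\tau_\infty$ is a stopping time, and each $(\tau_\infty,u_n)$ is admissible. Moreover
\[
k(\tau_n)I_{\{\tau_n<T\}}\longrightarrow k(\tau_\infty)I_{\{\tau_\infty<T\}}
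\]
boundedly. Along a subsequence, $u_n$ converges weakly in $L^2$ to a control $u$ with $(\tau_\infty,u)$ admissible. For fixed $j$, weak upper semicontinuity and \eqref{moments} give
\[
J_j(\tau_\infty,u)\ge\limsup_nJ_j(\tau_\infty,u_n)=\limsup_nJ_j(\tau_n,u_n)\ge\limsup_nJ_n(\tau_n,u_n)\ge V(t,y).
\]
Let $j\to\infty$. By monotone convergence, $(\tau_\infty,u)$ is optimal for $U$.

By Theorem~\ref{main}, $D^\infty_t$ is a union of lower half-lines, and it is all of $\R$ when $K\le K^*(t,\eta_-)$. It is never empty, because $\gamma(z)\ge\frac12\sigma_0^2z-c(0)$ implies $K^*(t,n)\to\infty$.

Finally, let $K>K^*(t,\eta_-)$. Write $\tilde g,\tilde G$ for the functions $g,G$ of $U_{n_0}$, and put $L=x_1+k(0)+c(0)\int_0^Ta$. For $y>L$, consider the strategy that signs when $Y$ first hits $L$ and then uses $u=0$. Its terminal wealth lies in $[x_1,\infty)$, where $U=U_{n_0}$. This wealth equals $Y_T$ if $L$ is not hit, and lies in $[x_1,L]$ otherwise. The Gaussian bound on the hitting probability and Cauchy--Schwarz show that its expected utility is $\tilde g(t,y)+O(e^{-\delta y^2})$ as $y\to\infty$, for some $\delta>0$.

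Since $U'(y)\ge U'(x_1)e^{-n_0(y-x_1)}$, Lemma~\ref{tail} shows that this exceeds $\tilde G(t,y)$ for large $y$. Every strategy that signs at $t$ yields at most $\tilde G(t,y)$. Hence $y\notin D^\infty_t$ for large $y$.
\end{proof}

For power and logarithmic utility, $\eta_-=0$ and $K^*(s,0)=0$. So the threshold is finite for every fixed cost and at every time before $T$.

We conclude with the converse. In the next statement, $\emptyset$ and $\R$ count as both lower and upper half-lines.

\begin{Theorem}\label{converse}
Fix $R\ge0$ and $\sigma_0>0$, and consider proportional reinsurance, $c(u)=q(1-u)$. Let $U\in C^2(\R)$ be regular. The set $D_t$ is a lower (upper) half-line for all $q,K,T>0$ and $t<T$ if and only if $U$ is DARA (IARA). In particular, $D_t\in\{\emptyset,\R\}$ for all these parameters if and only if $r_U$ is constant.
\end{Theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{main}. For necessity, take any points $x_1,x_2$ with $r_U(x_1)<r_U(x_2)$. We find parameters for which some $D_t$ omits $x_1$ and contains a point within $|x_1-x_2|/4$ of $x_2$. This suffices, since we can take $x_1<x_2$ if $U$ is not DARA, and $x_1>x_2$ if $U$ is not IARA.

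Choose $q\in(0,\sigma_0^2r_U(x_2))$. By \eqref{gammaprop} and continuity, there are $\epsilon\in(0,|x_1-x_2|/4)$ and $\eta_1<\eta_2$ with $\gamma(\eta_1)<\gamma(\eta_2)$ such that
\[
r_U\le\eta_1\text{ on }I_1,\qquad r_U\ge\eta_2\text{ on }I_2,\qquad I_i=[x_i-2\epsilon,x_i+2\epsilon].
\]
Let $U_i$ be the regular utility that equals $U$ on $I_i$ and has risk aversion $\eta_i$ outside $I_i$. Fix $\vartheta\in(\gamma(\eta_1),\gamma(\eta_2))$, put $K=\vartheta T$, and let $T\downarrow0$.

Suppose the state starts within $\epsilon$ of $x_i$. By \eqref{moments}, the terminal wealth then lies outside $I_i$ with probability $O(T^N)$ for every $N$, uniformly over strategies. Hence $V,G,g$ differ from the functions $V_i,G_i,g_i$ of $U_i$ by $o(T)$, uniformly on $[0,T]\times[x_i-\epsilon,x_i+\epsilon]$. Also, the concave functions $P_{s,s'}w_i(s',\cdot)$ converge to $U_i$ locally uniformly, and uniformly in $s\le s'\le T$. So for small $T$ their derivatives on $I_i$ are bounded below by a positive constant.

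Consider $x_1$. Proposition~\ref{flow} gives, uniformly in $s<T$,
\[
G_1(s,x_1)\le g_1\bigl(s,\,x_1-(\vartheta-\gamma(\eta_1))T+o(T)\bigr).
\]
Therefore $G(s,x_1)<g(s,x_1)$, and so $x_1\notin D_s$, for all $s<T$ once $T$ is small.

Consider $x_2$. Choose $\delta\in(0,1)$ with $(1-\delta)\gamma(\eta_2)>\vartheta$, and put $t'=\delta T$. For small $T$ we have $K\le K^*(t',\eta_2)$, so $V_2(t',\cdot)=G_2(t',\cdot)$ by Theorem~\ref{main}. Suppose that $D$ does not meet $[0,t']\times[x_2-\epsilon,x_2+\epsilon]$. Start $Y$ from $(0,x_2)$, and apply the martingale property of $V$ up to the exit time from this rectangle. An exit before $t'$ has probability $O(T^N)$. With $F=P_{0,t'}w_2(t',\cdot)$ we obtain
\[
V(0,x_2)=\E G_2(t',Y_{t'})+o(T)=F\bigl(x_2-k(t')\bigr)+o(T).
\]
On the other hand, Proposition~\ref{flow} gives
\[
G(0,x_2)=G_2(0,x_2)+o(T)\ge F\bigl(x_2-k(0)+\delta T\gamma(\eta_2)\bigr)+o(T).
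\]
Since $k(0)-k(t')=O(T^2)$, we get $G(0,x_2)>V(0,x_2)$ for small $T$, which is impossible. So $D$ meets the rectangle.
\end{proof}

\section{A numerical example}\label{sec:ex}

Take the parameters used by \citet{BC}: $T=10$, $\sigma_0=0.5$, $q=0.1$ and $R=0.05$. For their risk aversion $\eta=0.5$, formula \eqref{BCK} gives $K^*(0,0.5)\approx0.107$. Now let
\[
U(x)=-e^{-x/2}-e^{-x}.
\]
This utility is DARA with $\eta_-=0.5$ and $\eta_+=1$, and $K^*(0,1)\approx0.637$. By Theorem~\ref{main}, the insurer signs at time $0$ whatever her wealth if $K$ is at most the first constant. She never signs if $K$ is at least the second.

For every cost strictly between the two constants, she signs at time $0$ only if her wealth is at or below a finite threshold. Above it she waits, and she does strictly better than with any date fixed in advance, including never signing. She enters the contract if her wealth later falls to the moving threshold. Once $K^*(s,1)$ has dropped below $K$, she no longer signs at any wealth level.

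\begin{thebibliography}{99}

\bibitem[Angenent(1988)]{Angenent}
Angenent, S. (1988). The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.}, 390:79--96.

\bibitem[Bian et~al.(2011)]{BMZ}
Bian, B., Miao, S., and Zheng, H. (2011). Smooth value functions for a class of nonsmooth utility maximization problems. \emph{SIAM J. Financial Math.}, 2:727--747.

\bibitem[Borell(2007)]{Borell}
Borell, C. (2007). Monotonicity properties of optimal investment strategies for log-Brownian asset prices. \emph{Math. Finance}, 17:143--153.

\bibitem[Brachetta and Ceci(2021)]{BC}
Brachetta, M. and Ceci, C. (2021). Optimal reinsurance problem under fixed cost and exponential preferences. \emph{Mathematics}, 9(4):295. arXiv:2101.04975.

\bibitem[Brachetta and Schmidli(2019)]{BS}
Brachetta, M. and Schmidli, H. (2019). Optimal reinsurance and investment in a diffusion model. arXiv:1903.12426.

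\bibitem[Caffarelli(1998)]{Caffarelli}
Caffarelli, L.~A. (1998). The obstacle problem revisited. \emph{J. Fourier Anal. Appl.}, 4:383--402.

\bibitem[Egami and Young(2009)]{EY}
Egami, M. and Young, V.~R. (2009). Optimal reinsurance strategy under fixed cost and delay. \emph{Stochastic Process. Appl.}, 119:1015--1034.

\bibitem[Federico et~al.(2024)]{FFT}
Federico, S., Ferrari, G., and Torrente, M.-L. (2024). Irreversible reinsurance: minimization of capital injections in presence of a fixed cost. \emph{Math. Financ. Econ.}, 18:707--733.

\bibitem[Hobson(1998)]{Hobson}
Hobson, D.~G. (1998). Volatility misspecification, option pricing and superreplication via coupling. \emph{Ann. Appl. Probab.}, 8:193--205.

\bibitem[Jewitt(1987)]{Jewitt}
Jewitt, I. (1987). Risk aversion and the choice between risky prospects: the preservation of comparative statics results. \emph{Rev. Econom. Stud.}, 54:73--85.

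\bibitem[Karlin(1968)]{Karlin}
Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

\bibitem[Krylov(1980)]{Krylov}
Krylov, N.~V. (1980). \emph{Controlled Diffusion Processes}. Springer.

\bibitem[Lewis and Thompson(1981)]{LT}
Lewis, T. and Thompson, J.~W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{J. Appl. Probab.}, 18:76--90.

\bibitem[Li et~al.(2015)]{LZY}
Li, P., Zhou, M., and Yin, C. (2015). Optimal reinsurance with both proportional and fixed costs. \emph{Statist. Probab. Lett.}, 106:134--141.

\bibitem[Mossin(1968)]{Mossin}
Mossin, J. (1968). Aspects of rational insurance purchasing. \emph{J. Political Economy}, 76:553--568.

\bibitem[Peskir and Shiryaev(2006)]{PS}
Peskir, G. and Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

\bibitem[Pratt(1964)]{Pratt}
Pratt, J.~W. (1964). Risk aversion in the small and in the large. \emph{Econometrica}, 32:122--136.

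\bibitem[Xia(2011)]{Xia}
Xia, J. (2011). Risk aversion and portfolio selection in a continuous-time model. \emph{SIAM J. Control Optim.}, 49:1916--1937.

\end{thebibliography}

\end{document}
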